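# Erasure Broadcasts with Feedback are Almost, but Not Exactly, Governed by One Decoding Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The broadcast erasure channel with feedback is a basic model of a wireless downlink with acknowledgements. Each ordering of its $K$ receivers gives a linear constraint on the achievable rates. These constraints describe the capacity region for $K\le 3$ and for symmetric channels, and whether they always do has been open since 2012. We show that they do not. They fail for every $K\ge4$, even with independent erasures and arbitrary nonlinear codes. We also show that, for independent erasures, they are correct within a factor of $2$ for every $K$. The second proof treats receivers as the positions of a masking process with a multivariate schedule. The factor $2$ comes from fitting a schedule and sampling an order from it. The separation comes from adding one synthetic receiver and optimizing its reception probability.

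## 1 Introduction

A transmitter holds a private message for each of $K$ receivers. Each packet it sends reaches a random subset of them, and it then learns which subset. A packet that reaches the wrong receiver becomes side information, so a later coded packet can serve several receivers at once.

The standard limit on this gain is obtained by ordering the receivers and letting each one see the outputs of its predecessors. We call the resulting family of inequalities the *order bound*; it is also known as the permutation outer bound. It gives the capacity region for two receivers (Georgiadis and Tassiulas, 2009). It is also exact for three receivers, for symmetric channels, and for independent erasures under a fairness condition on the rates (Wang, 2012; Gatzianas et al., 2013). Wang further found numerical agreement between this bound and his inner bound beyond these cases. To our knowledge, no channel separating it from capacity was known.

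Orders play a similar role in masked diffusion. Garg et al. (2025) show that giving each position its own noise schedule induces a distribution over decoding orders, and that the diffusion loss averages the autoregressive losses of those orders. The schedule, which is irrelevant when shared, then becomes a variable to optimize. Receivers with unequal erasure probabilities have this multivariate structure. We use it to bound how far the order bound can be from capacity. Our main question is: *Is the capacity region of the broadcast erasure channel with feedback always given by the order bound?*

**Our Contributions.** The answer is no. We prove a new outer bound for arbitrary codes (Proposition 3.3) and show that it cuts into the order bound with four independent receivers, the smallest number possible. For a family of such channels we determine the gap to first order (Proposition 3.4). In the other direction, a learned multivariate schedule shows that the order bound is within a factor of $2$ of capacity for any number of independent receivers (Proposition 3.2). Section 4 gives an explicit counterexample. We do not determine the full capacity region for $K\ge4$.

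## 2 Background

**Schedules and orders.** A multivariate schedule assigns to each position $k$ a function $\alpha_{t,k}$ decreasing from $1$ to $0$. Position $k$ has a transition time $\theta_k$ with $P(\theta_k>t)=\alpha_{t,k}$, independently of the others. Sorting these times gives a random order (Garg et al., 2025). We let $t$ range over $[0,\infty)$.

**The channel.** In slot $i$ the transmitter sends a symbol $X_i$ from a finite alphabet $\mathcal X$. A set $S_i\subseteq[K]$ contains each $k$ with probability $p_k\in(0,1)$, independently across receivers and slots. Receiver $k$ observes $Y_{k,i}=X_i$ if $k\in S_i$, and a mask symbol otherwise. We write

$$p_A=1-\prod_{k\in A}(1-p_k)$$

and abbreviate $p_{\{1,2,4\}}$ to $p_{124}$, and so on.

Entropies are in base $|\mathcal X|$. A code of length $n$ has independent uniform messages $W_k$ with $H(W_k)\ge nR_k$, independent of the states. The symbol $X_i$ is any function of the messages and $S^{i-1}$. Receiver $k$ estimates $W_k$ from $(Y_k^n,S^n)$. The capacity region $\mathcal C$ is the closure of the rate vectors achievable with vanishing error probability. We describe it by the *delivery time*

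$$\tau(R)=\inf\{s>0: R/s\in\mathcal C\}.$$

Our lower bounds on $\tau$ hold for every alphabet with $|\mathcal X|\ge2$, and remain valid if the states are hidden from the receivers. Our upper bounds use the customary packet assumption that $\mathcal X$ is a field with at least $K$ elements.

**The order bound.** For an order $\pi$, let $\pi(\le j)$ be its first $j$ receivers. The known bound is

$$\tau(R)\ \ge\ L^*(R):=\max_\pi L_\pi(R),\qquad L_\pi(R)=\sum_{j=1}^K\frac{R_{\pi(j)}}{p_{\pi(\le j)}}. \tag{1}$$

The question is whether $\tau=L^*$.

## 3 Delivery Time and Decoding Orders

All proofs are in Appendix B.

### 3.1 Rewriting Delivery Time as a Loss over Masking Levels

Let $w_k=-\ln(1-p_k)$. After $t$ transmissions of a packet, receiver $k$ still lacks it with probability $\alpha_{t,k}=e^{-w_kt}$. This is the channel's own multivariate schedule. Define the loss of an order at level $t\ge0$ by

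$$\ell_\pi(t)=\sum_{j=1}^K R_{\pi(j)}\prod_{k\in\pi(\le j)}\alpha_{t,k}.$$

Summing a geometric series gives $L_\pi=\sum_{t=0}^\infty\ell_\pi(t)$. The coding schemes of Wang (2012) and Gatzianas et al. (2013) have the following consequence.

**Proposition 3.1.** *For every $R\ge0$,*

$$\max_\pi\sum_{t=0}^\infty\ell_\pi(t)\ \le\ \tau(R)\ \le\ \sum_{t=0}^\infty\max_\pi\ell_\pi(t). \tag{2}$$

*For real $t>0$, the loss $\ell_\pi(t)$ is maximized by the order $\sigma_t$ that sorts the receivers by decreasing $R_k\alpha_{t,k}/(1-\alpha_{t,k})$, with ties broken by index.*

If all receivers share a schedule, then $\sigma_t$ does not depend on $t$ and the two sides of (2) agree. With a multivariate schedule, different levels can prefer different orders.

### 3.2 From Level-wise Orders to a Learned Schedule

We now fit a second schedule, whose random order competes with all the $\sigma_t$ at once. Let $\lambda_k(t)$ be the product of $\alpha_{t,j}$ over the receivers $j$ strictly before $k$ in $\sigma_t$. Define

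$$\tilde\alpha_{t,k}=\min\left\{1,\ \int_t^\infty\frac{(1-\alpha_{s,k})\,\lambda_k(s)}{w_k s^2}\,ds\right\}. \tag{3}$$

> **Algorithm 1: Sampling a receiver order**
>
> **Require:** reception probabilities $p_k$ and rates $R_k$
>
> 1. Form the schedules $\tilde\alpha_{t,k}$ in (3).
> 2. Draw independent times $\theta_k$ with $P(\theta_k>t)=\tilde\alpha_{t,k}$.
> 3. **Return** the order $\pi$ of decreasing $\theta_k$.

**Proposition 3.2.** *For every $K$, all reception probabilities and every $R\ge0$, the order returned by Algorithm 1 satisfies*

$$\tau(R)\le2\,\mathbb E_\pi[L_\pi(R)].$$

*In particular, $L^*\le\tau\le2L^*$.*

### 3.3 An Extra Position with Its Own Schedule

Averaging over orders of the real receivers cannot improve on $L^*$. We therefore add a synthetic position. In each slot it holds a fresh sample from the posterior law of the transmitted symbol, given the messages and past outputs of receivers 1 and 2. Its schedule is $(1-q)^t$: each sample is revealed with probability $q$. Every position enters the chain rule weighted by its own rate, so each choice of $q$ gives a different inequality.

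**Proposition 3.3.** *Let $K\ge4$ and $R\in\mathcal C$. Put*

$$U=1-\frac{R_4}{p_{124}}-\frac{R_3}{p_{1234}},\qquad D=1-\frac{R_3}{p_3}-\frac{R_4}{p_{34}}.$$

*For every $q\in(0,1]$,*

$$(q+p_1)\frac{R_1}{p_1}+(q+p_2)\frac{R_2}{p_2}\ \le\ \Big(q+p_1+p_2+\frac{q^2}{p_3}\Big)U+qD+p_1p_2. \tag{4}$$

We apply this with two slow receivers, two fast receivers, and $q$ between the two speeds. Fix $0<a<b<1$ and put $c=a+b-ab$. Define $r_3,r_4,\rho>0$ by

$$r_3=\frac{\rho a^2}{1-a},\qquad r_4=\frac{\rho b^2}{1-b},\qquad \frac{r_3}{a}+\frac{r_4}{c}=1,$$

and let

$$\mu=\rho+r_4\frac{1-c}{c^2},\qquad \nu=\rho+r_3\frac{1-c}{c^2},\qquad \gamma=\mu-\nu.$$

Since $x^2/(1-x)$ is increasing and $a<b<c$, we have $\rho<\nu<\mu<2\rho$. Thus $\gamma>0$.

**Proposition 3.4.** *Let $(p_1,p_2,p_3,p_4)=(p,p,a,b)$. Define $R$ by*

$$R_1=R_2=\mu p^2,\qquad \frac{R_3}{a}+\frac{R_4}{c}=1,\qquad \frac{R_4}{b}+\frac{R_3}{c}=1-\gamma p.$$

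*As $p\to0$,*

$$L^*(R)=1+O(p^2),\qquad \tau(R)=1+\frac{\gamma}{2}\,p+O(p^{3/2}).$$

Extra receivers with rate zero change neither $L^*$ nor inequality (4), so the separation extends to larger $K$.

**Corollary 3.5.** *For every $K\ge4$ and every alphabet, some channel with independent erasures has a capacity region strictly smaller than $\{R\ge0:L^*(R)\le1\}$.*

## 4 A Numerical Example

This instance can be checked by direct substitution. Take

$$(p_1,p_2,p_3,p_4)=\big(\tfrac1{1000},\tfrac1{1000},\tfrac14,\tfrac23\big),\qquad N=(43,\ 43,\ 2{,}255{,}000,\ 35{,}985{,}000),$$

and let $R=N/s$ with $s=57{,}001{,}000$.

Table 1 covers all 24 orders. A slow receiver placed after a fast one contributes at most $43/p_3=172$. Deleting it from later denominators can only increase the sum.

**Table 1:** Upper bounds on $L_\pi(N)$.

| Slow receivers before both fast ones | 3 before 4 | 4 before 3 |
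|:-:|--:|--:|
| 0 | 57,000,344 | 56,984,511 |
| 1 | 57,000,205 | 56,999,362 |
| 2 | 56,978,791 | 56,992,779 |

Every entry is below $s$, so $R$ satisfies all the order constraints strictly.

Now take $q=1/50$ and multiply (4) by $s$. The left side equals $1806$. We have $sD=1000$ and $sU<72{,}733$, so the right side is less than

$$0.0236\cdot72{,}733+20+57.001<1794.$$

Hence $R\notin\mathcal C$.

## 5 Discussion and Future Work

The order bound is exact for all channels with $K$ receivers if and only if $K\le3$. For independent erasures, the supremum of $\tau/L^*$ over all channels, rates and $K$ lies in $(1,2]$. The gap certified in Section 4 is small, about $10^{-5}$ in relative terms, and we do not know the supremum. The exact region for four receivers also remains open. Another question is whether a constant factor holds for correlated erasures, where the product form of $\ell_\pi(t)$ is lost.

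# Appendix

## A Related Work

The closest works are Wang (2012) and Gatzianas et al. (2013). They derive (1) using the degradation argument of Ozarow and Leung-Yan-Cheong (1984) and a theorem of El Gamal (1978). The coding scheme in Appendix B.1 is theirs, in Wang's packet evolution form. We include it for completeness.

The correspondence between multivariate schedules and orders, and the idea of optimizing through the schedule in Section 3.2, come from Garg et al. (2025). Algorithm 1 is their order sampler applied to the schedule (3). Smoothing a fractional solution by a kernel before independent rounding also appears in Bansal et al. (2021).

Our converse combines several known devices. Conditional resampling is the copy step of Zhang and Yeung (1998), which Matúš (2007) iterates. Tracking how much dependence a channel creates and consumes is due to Hekstra and Willems (1989). Auxiliary receivers are developed by Gohari and Nair (2022), and decorrelation through sparse observations by Montanari (2008). The leftover packets in Appendix B.4 resemble the five-cycle index coding problem, whose rate is $5/2$ while its acyclic bound is $2$ (Blasiak et al., 2013). In index coding the side information is prescribed. Here the code creates it, so the converse must cover every way of doing so.

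## B Proofs

### B.1 Proof of Proposition 3.1

The lower bound is (1). We prove the upper bound.

**Tokens and moves.** Identify a packet with a linear form in the message symbols. Let $\mathcal Y_k$ be the span of the forms received by $k$. Let $\mathcal Z_k$ be the span of $\mathcal Y_k$ and the symbols of $W_k$. A *token* consists of a form, an owner $k$, and a label $T\ni k$. Initially each symbol of $W_k$ is a token with owner $k$ and label $\{k\}$. We maintain two invariants:

1. A token's form lies in $\mathcal Z_j$ for every $j$ in its label.
2. $\mathcal Y_k$ and the tokens owned by $k$ together span $\mathcal Z_k$.

A *move on $T$* selects at most one token $v_k$ for each owner $k\in T$, each with label containing $T$. It transmits $x=\sum_kc_kv_k$, which lies in $\mathcal Z_j$ for all $j\in T$.

For a participating owner $k$, let $\mathcal H_k$ be the span of $\mathcal Y_k$ and its other tokens. Either $\mathcal H_k=\mathcal Z_k$, or $\mathcal H_k$ is a hyperplane of $\mathcal Z_k$ that misses $v_k$. In the second case, the coefficient vectors with $x\in\mathcal H_k$ form a proper subspace. A vector space over $\mathcal X$ is not a union of $|\mathcal X|$ or fewer proper subspaces. We can therefore choose the coefficients so that $\mathcal H_k$ and $x$ span $\mathcal Z_k$ for every participant.

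After slot $i$, replace each selected form by $x$ and its label by $T\cup S_i$. Retire the token if its owner belongs to $S_i$. Both invariants persist. The receivers can compute all coefficients from the states, so a receiver with no tokens left can decode.

**Phases.** Process the nonempty sets $T$ by increasing size. In phase $T$, make moves on $T$ using one token of each owner that has a token labelled exactly $T$, until none remain.

Tokens of the same owner use disjoint slots, so their label histories are independent and identically distributed. The expected number of moves that a token of $k$ makes with label $T$ is

$$f_k(T)=\sum_{t=0}^\infty g_k(T,t),\qquad g_k(T,t)=\alpha_{t,k}\prod_{j\in T\setminus\{k\}}(1-\alpha_{t,j})\prod_{j\notin T}\alpha_{t,j}.$$

By the law of large numbers, phase $T$ lasts $n\max_{k\in T}R_kf_k(T)+o(n)$ slots with probability tending to one. Hence

$$\tau(R)\le\sum_T\max_{k\in T}R_kf_k(T)\le\sum_{t=0}^\infty\sum_T\max_{k\in T}R_kg_k(T,t). \tag{5}$$

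For any order $\pi$, summing $g_k(T,t)$ over the sets $T$ whose first element is $k$ gives the product of $\alpha_{t,j}$ over $k$ and its predecessors. Thus

$$\ell_\pi(t)=\sum_TR_{k(T)}\,g_{k(T)}(T,t),$$

where $k(T)$ is the first element of $T$ under $\pi$. For $t>0$, the quantity $R_kg_k(T,t)$ equals $R_k\alpha_{t,k}/(1-\alpha_{t,k})$ times a factor independent of $k\in T$. So $\sigma_t$ selects a maximizer in every $T$. For $t=0$ only singletons contribute, and every order selects a maximizer. The right side of (5) is therefore $\sum_t\max_\pi\ell_\pi(t)$. ∎

### B.2 Proof of Proposition 3.2

We repeatedly use

$$1-e^{-x}\le\frac{2x}{2+x}\qquad(x\ge0), \tag{6}$$

which is equivalent to $\tanh(x/2)\le x/2$.

**The schedule is well defined.** The integrand in (3) is positive, is $O(s^{-2})$ at infinity, and is asymptotic to $1/s$ at zero. Hence the integral equals $1$ at a unique $t_k>0$. The integrand restricted to $(t_k,\infty)$ is the density of $\theta_k$.

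**The weight ahead of a receiver.** Telescoping along $\sigma_s$ gives $\sum_k(1-\alpha_{s,k})\lambda_k(s)\le1$. It follows that

$$\sum_kw_k\tilde\alpha_{t,k}\le\int_t^\infty\frac{ds}{s^2}=\frac1t.$$

Let $\Omega_k$ be the sum of $w_j$ over $k$ and its predecessors in the sampled order. By independence, $\mathbb E[\Omega_k\mid\theta_k=t]\le w_k+1/t$. Jensen's inequality gives

$$\mathbb E\frac1{\Omega_k}\ \ge\ \mathbb E\frac{\theta_k}{1+w_k\theta_k}. \tag{7}$$

**Comparison for one receiver.** We claim that

$$\int_0^\infty\alpha_{t,k}\lambda_k(t)\,dt\ \le\ 2\,\mathbb E\frac{\theta_k}{1+w_k\theta_k}. \tag{8}$$

Put $x=w_k\theta_k$ and $x_0=w_kt_k$. Splitting the integral at $t_k$ and using $\lambda_k\le1$,

$$w_k\int_0^\infty\alpha_{t,k}\lambda_k(t)\,dt\ \le\ 1-e^{-x_0}+\mathbb E\frac{x^2}{e^x-1}.$$

Let $v=x/(2+x)$ and $v_0=x_0/(2+x_0)$. By (6), the density of $x$ is at most

$$\frac{1-e^{-x}}{x^2}\le\frac{2}{x(2+x)}=\frac{d\ln v}{dx}.$$

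So $\ln(v/v_0)$ is nonnegative with density at most $1$, and it stochastically dominates a uniform variable on $[0,1]$. Therefore $\mathbb Ev\ge(e-1)v_0$, and

$$1-e^{-x_0}\le2v_0\le\frac{2}{e-1}\,\mathbb Ev\le\frac76\,\mathbb Ev.$$

For (8), it now suffices to show that for all $x>0$,

$$\frac{7x}{6(2+x)}+\frac{x^2}{e^x-1}\le\frac{2x}{1+x}.$$

Since $x/(e^x-1)\le24/(24+12x+4x^2+x^3)$, this follows from

$$(17+5x)(24+12x+4x^2+x^3)-144(1+x)(2+x)\ge0.$$

The left side equals $120-108x-16x^2+37x^3+5x^4$. Using $x^3\ge3x-2$ and $5x^4-16x^2\ge-13$, it is at least $33+3x$. This proves (8).

**Summing over receivers.** The function $M(t)=\max_\pi\ell_\pi(t)$ is nonincreasing, with $M(0)=\sum_kR_k$. For $t>0$ it equals $\sum_kR_k\alpha_{t,k}\lambda_k(t)$. By (2), (7) and (8),

$$\tau(R)\le M(0)+\int_0^\infty M(t)\,dt\le2\sum_kR_k\,\mathbb E\Big[\frac12+\frac1{\Omega_k}\Big].$$

By (6), the last expression is at most

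$$2\,\mathbb E\sum_k\frac{R_k}{1-e^{-\Omega_k}}=2\,\mathbb E_\pi[L_\pi(R)].\qquad ∎$$

### B.3 Proof of Proposition 3.3

Since (4) defines a closed set, we may take a sequence of codes with rates $R$ and vanishing error probability.

At slot $i$, abbreviate $X=X_i$, $Y_k=Y_k^{i-1}$, $Z_k=(W_k,Y_k)$ and $Z_A=(Z_k)_{k\in A}$. **Information quantities in these abbreviated variables are conditioned on $S^{i-1}$.** Angle brackets denote the average over $i=1,\dots,n$. Write $W$ for the tuple of all messages.

**Step 1: the real receivers.** Let $k\notin A$. The state $S_i$ is independent of the messages and the past. Given $S_i$, the outputs of $A\cup\{k\}$ in slot $i$ reveal $X_i$ if $S_i$ meets that set, and reveal nothing otherwise. The chain rule and Fano's inequality give

$$p_{A\cup\{k\}}\big\langle I(X;W_k\mid Z_A,Y_k)\big\rangle=\tfrac1nI(W_k;Y^n_{A\cup\{k\}},S^n\mid W_A)\ge R_k-o(1). \tag{9}$$

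Define

$$u_j=\langle I(X;Z_j)\rangle\quad(j=1,2),\qquad u=\langle I(X;Z_1,Z_2)\rangle,\qquad d=\langle I(X;Y_3)\rangle.$$

Since $H(X)\le1$, the chain rule also gives

$$1\ge I(X;Z_{12})+I(X;W_4\mid Z_{12},Y_4)+I(X;W_3\mid Z_{124},Y_3),$$

$$1\ge I(X;Y_3)+I(X;W_3\mid Y_3)+I(X;W_4\mid Z_3,Y_4).$$

Together with (9), we obtain

$$u_j\ge\frac{R_j}{p_j}-o(1),\qquad u\le U+o(1),\qquad d\le D+o(1). \tag{10}$$

**Step 2: the synthetic position.** In each slot, use fresh randomness to draw $\hat X=\hat X_i$ from the conditional law of $X$ given $(Z_1,Z_2,S^{i-1})$. Toss an independent coin with success probability $q$. Let $G_i=\hat X_i$ on success, and let $G_i$ be the mask symbol otherwise. From now on, include this coin in $S_i$. The code does not use the coins, so the quantities in Step 1 are unchanged. Abbreviate $G=G^{i-1}$.

Earlier values of $Z_1,Z_2$ are functions of their current values. So $G$ is a function of $(Z_1,Z_2,S^{i-1})$ and the earlier sampling randomness. Consequently:

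> (★) Given $(Z_1,Z_2,S^{i-1})$, the variables $X$, $\hat X$ and $G$ are mutually independent, and $X$ and $\hat X$ have the same law.

We bound $y=\langle I(X;G)\rangle$ from both sides.

**Step 3: an upper bound on $y$.** Let $\Psi_i=I(G^i;Y_3^i\mid S^i)$. Dropping $G_i$ and conditioning on $S_i$,

$$\Psi_i\ge I(G^{i-1};Y_3^i\mid S^i)=\Psi_{i-1}+p_3\,I(X;G\mid Y_3).$$

On the other hand, $Y_3^n$ is a function of $(W,S^n)$, so

$$\Psi_n\le I(G^n;W\mid S^n)=nq\,\langle I(\hat X;W\mid G)\rangle.$$

Given the past states, $W$ determines $Z_1,Z_2$. By the construction of $\hat X$,

$$I(\hat X;W\mid G)\le H(\hat X)-H(\hat X\mid Z_1,Z_2)=I(X;Z_1,Z_2).$$

Thus $p_3\langle I(X;G\mid Y_3)\rangle\le qu$. Since $I(X;G)\le I(X;Y_3)+I(X;G\mid Y_3)$, we conclude that

$$y\le d+\frac{q}{p_3}\,u. \tag{11}$$

**Step 4: a lower bound on $y$.** Let

$$\Phi_i=I(W_1,Y_1^i;\,W_2,Y_2^i\mid G^i,S^i).$$

Then $\Phi_0=0$ and $\Phi_n\ge0$. The state $S_i$ is independent of $(W,G,\hat X,S^{i-1})$. We condition on its value and update the synthetic position first, then receivers 1 and 2.

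With probability $q$, the sample $\hat X$ joins the conditioning. By (★), the resulting change is

$$I(Z_1;Z_2\mid G,X)-I(Z_1;Z_2\mid G)=I(X;Z_1,Z_2\mid G)-I(X;Z_1\mid G)-I(X;Z_2\mid G).$$

Again by (★), $I(X;Z_1,Z_2\mid G)=I(X;Z_1,Z_2)-I(X;G)$. Also, $I(X;Z_j\mid G)\ge I(X;Z_j)-I(X;G)$ always holds. The average change from this update is therefore at most $q(u-u_1-u_2+y)$.

Let $G'$ be $G$ or $(G,\hat X)$, according to the coin. In both cases (★) gives $H(X\mid Z_1,Z_2,G')=H(X\mid Z_1,Z_2)$. If receiver 1 gets $X$ and receiver 2 does not, the further change is

$$H(X\mid Z_1,G')-H(X\mid Z_1,Z_2,G')\le I(X;Z_2\mid Z_1).$$

The opposite case is symmetric. If both get $X$, the further change is

$$H(X\mid Z_1,G')+H(X\mid Z_2,G')-H(X\mid Z_1,Z_2,G')\le I(X;Z_2\mid Z_1)+I(X;Z_1\mid Z_2)+1.$$

Weighting the cases by their probabilities and averaging over slots,

$$0\le\frac{\Phi_n}{n}\le q(u-u_1-u_2+y)+p_1(u-u_1)+p_2(u-u_2)+p_1p_2. \tag{12}$$

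**Step 5: conclusion.** Substituting (11) into (12) gives

$$(q+p_1)u_1+(q+p_2)u_2\le\Big(q+p_1+p_2+\frac{q^2}{p_3}\Big)u+qd+p_1p_2.$$

Apply (10) and let $n\to\infty$. ∎

### B.4 Proof of Proposition 3.4

Implied constants depend only on $a,b$. Since $c-a=b(1-a)$ and $c-b=a(1-b)$,

$$r_3\Big(\frac1a-\frac1c\Big)=\frac{\rho ab}{c}=r_4\Big(\frac1b-\frac1c\Big).$$

Hence $r_4/b+r_3/c=1$. The linear system defining $R_3,R_4$ is nonsingular because $c^2>ab$. So $R_k=r_k+O(p)$ for $k=3,4$, and these rates are positive for small $p$.

Let $J\subseteq\{1,2\}$ have $j$ elements. The expansion

$$\frac1{1-(1-x)(1-p)^j}=\frac1x-jp\,\frac{1-x}{x^2}+O(p^2)$$

gives

$$\begin{aligned}
V_{34}(j)&:=\frac{R_3}{p_{J\cup\{3\}}}+\frac{R_4}{p_{J\cup\{3,4\}}}=1-j\mu p+O(p^2),\\
V_{43}(j)&:=\frac{R_4}{p_{J\cup\{4\}}}+\frac{R_3}{p_{J\cup\{3,4\}}}=1-\gamma p-j\nu p+O(p^2).
\end{aligned} \tag{13}$$

**The order bound.** Suppose exactly $j$ slow receivers precede both fast ones. They contribute $h_j\mu p+O(p^2)$, where $(h_0,h_1,h_2)=(0,1,3/2)$. Any other slow receiver contributes $O(p^2)$. The fast receivers contribute at most $V_{34}(j)$ or $V_{43}(j)$, according to their order. Thus $L_\pi\le1+\kappa_\pi p+O(p^2)$, with $\kappa_\pi$ as follows.

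| | $j=0$ | $j=1$ | $j=2$ |
|---|:-:|:-:|:-:|
| 3 before 4 | $0$ | $0$ | $-\mu/2$ |
| 4 before 3 | $-\gamma$ | $0$ | $\mu/2-\nu$ |

All entries are nonpositive because $\mu<2\nu$. Also $L_{(3,4,1,2)}\ge1$. Hence $L^*=1+O(p^2)$.

**The lower bound on $\tau$.** Suppose $R/s\in\mathcal C$ and write $s=1+\kappa p$. By (1), $\kappa\ge0$. For the rate vector $R/s$, (13) gives

$$sD=\kappa p,\qquad sU=s-V_{43}(2)=(\kappa+\mu+\nu)p+O(p^2).$$

Apply (4) with $q=\sqrt p$ and multiply by $s/(qp)$. This yields

$$2\mu\le\big(1+O(\sqrt p)\big)(2\kappa+\mu+\nu)+O(\sqrt p).$$

Hence $\kappa\ge\gamma/2-O(\sqrt p)$. This part holds for every alphabet and already proves Corollary 3.5.

**The upper bound on $\tau$.** We use the moves of Appendix B.1. All counts below are divided by $n$, hold in probability as $n\to\infty$, and are stated up to $O(p^2)$.

Put $m_k(T)=R_kf_k(T)$. For $j\in\{1,2\}$, summing the geometric series defining $f_k$ gives

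$$m_3(\{j,3\})=(\nu-\rho)p,\qquad m_4(\{j,4\})=(\mu-\rho)p,$$

$$m_3(\{j,3,4\})=(2\rho-\nu)p,\qquad m_4(\{j,3,4\})=(2\rho-\mu)p,$$

$$m_4(\{3,4\})-m_3(\{3,4\})=V_{43}(2)-V_{34}(2)=\gamma p.$$

For fast owners, labels containing both 1 and 2 contribute only $O(p^2)$.

*Fast receivers.* Run the phases for the tokens of 3 and 4. Stop each of the phases $\{3,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$ as soon as one of these two owners has no token with that label. Three groups remain:

- tokens of 4 labelled $\{3,4\}$;
- tokens of 3 labelled $\{1,3,4\}$;
- tokens of 3 labelled $\{2,3,4\}$.

Each group has $O(p)$ tokens, and each such token would reach a new slow receiver before retiring with probability $O(p)$. Withholding these groups therefore changes later phases by $O(p^2)$, and each group needs $\gamma p$ further moves to retire.

Retire the first group together with half of each other group, using moves on $\{3,4\}$. For each $j$, retire the remaining tokens labelled $\{j,3,4\}$ using moves on $\{j,3\}$.

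Apart from $O(p^2)$ slots, every slot so far carries either a token of 3 or a token of 4 whose label omits 3. The total duration is thus $R_3/a+R_4/c=1$. The number of moves on sets $T$ with $j\in T\subseteq\{j,3,4\}$ is

$$\Big[(\nu-\rho)+(\mu-\rho)+(2\rho-\mu)+\frac\gamma2\Big]p=\Big(\mu-\frac\gamma2\Big)p. \tag{14}$$

*Slow receivers.* Each move counted in (14) can also carry a token of $j$, without affecting the labels of the fast tokens. Before a token of $j$ joins a run of moves on $T$, send it alone until it retires or its label contains $T$. This takes $O(1)$ slots in expectation. There are $O(p^2)$ slow tokens and boundedly many runs, so the total preparation cost is $O(p^2)$.

Use these moves first for tokens not yet heard by the other slow receiver, and set a token aside once that happens. This takes $R_j/p_{12}=\mu p/2$ moves, which is less than (14). Use the remaining moves to retire set-aside tokens one at a time. Finish the last partly served token alone, at negligible cost.

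Receiver $j$ needs $R_j/p=\mu p$ moves in total, so its remaining tokens need $\gamma p/2$ moves. Their labels contain $\{1,2\}$. Moves on $\{1,2\}$ serve both slow receivers at once and finish in another $\gamma p/2$ slots. Therefore

$$\tau(R)\le1+\frac\gamma2\,p+O(p^2).\qquad ∎$$
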